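# A Short Proof of the Gauss-Markov Dispersion Formula via Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_i=aU_{i-1}+Z_i$, with $U_0=0$, $|a|<1$ and i.i.d. $\mathcal N(0,\sigma^2)$ innovations. Fix $0<d<\sigma^2/(1-a^2)$ and $0<\epsilon<1$. Tian and Kostina showed that the least rate at which $n$ samples can be reproduced within mean squared error $d$, with probability at least $1-\epsilon$, is $\mathbb R_U(d)+\sqrt{\mathbb V_U(d)/n}\,Q^{-1}(\epsilon)+o(1/\sqrt n)$, where $\mathbb R_U$ and $\mathbb V_U$ are reverse waterfilling integrals. We give a short proof, which also recovers for this source the remainder $O(\log n/n)$ of Taşçı and Kostina. The hard step is to bound the probability of a distortion ball from below. We do this by convexity: under a Gaussian codebook distribution, that probability is controlled by the relative entropy of any distribution that meets the distortion constraint *on average*. A suitable distribution is found by solving one linear equation. The proof needs no estimator, proxy source, implicitly defined slope or shell-probability estimate.

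## I. Introduction

A lossy compressor replaces a block of $n$ source samples by one of $M$ codewords. As $n$ grows, the least rate $\frac1n\log M$ compatible with distortion $d$ tends to Shannon's rate-distortion function $\mathbb R(d)$ [1]. Under squared error, Kolmogorov [2] expressed this function for stationary Gaussian processes by reverse waterfilling, and Gray [3] treated Gaussian autoregressive sources.

Second-order analysis measures the cost of a finite blocklength. Let $R(n,d,\epsilon)$ be the least rate when the distortion may exceed $d$ with probability $\epsilon$. For memoryless sources satisfying regularity conditions, Ingber and Kochman [4] and Kostina and Verdú [5] proved the Gaussian approximation

$$
R(n,d,\epsilon)=\mathbb R(d)+\sqrt{\frac{V(d)}{n}}\,Q^{-1}(\epsilon)+O\!\left(\frac{\log n}{n}\right). \tag{1}
$$

The coefficient $V(d)$ is called the dispersion.

Tian and Kostina [6, Th. 1] obtained the first such expansion for a source with memory, the Gauss-Markov source with $|a|<1$, with remainder $o(1/\sqrt n)$. They later treated $a>1$ [7]. Taşçı and Kostina [8] recently proved a general theorem for independent, non-identical components. It covers a broad class of Gaussian autoregressive sources and has remainder $O(\log n/n)$.

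This paper gives a simpler proof of [6, Th. 1], for the whole range of distortions and with the remainder of [8]. The main observation is that the negative logarithm of the Gaussian measure of a ball is convex in the radius. Jensen's inequality therefore converts a constraint on average distortion into a bound on the ball probability, and the fluctuations of the distortion over a random codeword never have to be analyzed.

Section II sets up the problem and compares the proof with earlier ones. Section III states the theorem and three tools. Sections IV and V prove the converse and the achievability, and Section VI concludes. Beyond elementary facts, we use three textbook theorems, stated in Appendix A.

*Notations:* Boldface letters are vectors in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. We write $Q$ for the standard normal tail function, $D(\cdot\|\cdot)$ for relative entropy, and $\mathcal N(0,0)$ for the point mass at zero. Logarithms are natural. Constants, including those in $O(\cdot)$, may depend on $a,\sigma^2,d,\epsilon$ but not on $n$.

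## II. Problem Formulation

### A. Operational definitions

The source block $\boldsymbol U=(U_1,\dots,U_n)^\top$ is generated by

$$
U_i=aU_{i-1}+Z_i,\qquad U_0=0, \tag{2}
$$

where the $Z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma^2>0$ and $0\le a<1$. The case $-1<a<0$ reduces to this one through the isometry $U_i\mapsto(-1)^iU_i$. The distortion ball around $\boldsymbol x$ is

$$
\mathcal B(\boldsymbol x,d)\triangleq\{\boldsymbol y\in\mathbb R^n:\|\boldsymbol x-\boldsymbol y\|^2\le nd\}. \tag{3}
$$

An optimal encoder selects a nearest codeword. We therefore identify an $(n,M,d,\epsilon)$ code with a set of at most $M$ codewords such that, with probability at least $1-\epsilon$, one of them lies in $\mathcal B(\boldsymbol U,d)$. Since $\boldsymbol U$ has a density, open balls would give the same definition.

Let $R(n,d,\epsilon)$ be the minimum of $\frac1n\log M$ over such codes. With $\mathbb R_U(d)$ as in (7) below, the operational dispersion is

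$$
V_U(d)\triangleq\lim_{\epsilon\to0}\lim_{n\to\infty}n\left(\frac{R(n,d,\epsilon)-\mathbb R_U(d)}{Q^{-1}(\epsilon)}\right)^2. \tag{4}
$$

### B. Informational definitions

The power spectrum of the source is

$$
S(w)\triangleq\frac{\sigma^2}{g(w)},\qquad g(w)\triangleq1+a^2-2a\cos w. \tag{5}
$$

It is even, continuous and nonincreasing on $[0,\pi]$, and its average is $d_{\max}\triangleq\sigma^2/(1-a^2)$. Hence each $d\in(0,d_{\max})$ determines a unique water level $\theta\in(0,S(0))$ through

$$
d=\frac1{2\pi}\int_{-\pi}^{\pi}\min[\theta,S(w)]\,dw. \tag{6}
$$

The two reverse waterfilling integrals are

$$
\mathbb R_U(d)\triangleq\frac1{2\pi}\int_{-\pi}^{\pi}\max\left[0,\frac12\log\frac{S(w)}{\theta}\right]dw, \tag{7}
$$

$$
\mathbb V_U(d)\triangleq\frac1{4\pi}\int_{-\pi}^{\pi}\min\left[1,\left(\frac{S(w)}{\theta}\right)^2\right]dw. \tag{8}
$$

Both are positive.

### C. Related work

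The achievability proofs in [5], [6] and [8] use random coding, as ours does. They need a sharp lower bound on the probability that a random codeword falls in the distortion ball around the source outcome. Building on Yang and Zhang [9] and on [5], the proof in [6] obtains this bound in four steps:

1. It fits a proxy source to the outcome by maximum likelihood, and controls the fit on a typical set.
2. It tilts the codebook distribution by an implicitly defined slope associated with the proxy.
3. It bounds the tilted probability of a thin shell by a conditional Berry-Esseen estimate.
4. It returns to the true slope by a perturbation argument.

Taşçı and Kostina [8] remove the estimator by using a point-mass product proxy, for which they carry out a Berry-Esseen typicality analysis. Their theorem is much more general than the one proved here. Applying it requires four regularity conditions, including a sixth-moment bound and a curvature bound.

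We share with these works the idea of adapting a test distribution to the source outcome. However, Lemma 3 below asks only for the mean distortion and the relative entropy of that distribution. Together with the explicit computation in Lemma 4, it replaces all four steps.

Lemma 3 is a counterpart for balls of an inequality of Brazitikos and Chasapis [10, Th. 1.1], which compares half-space depth with the Cramér transform of a log-concave measure. The device of combining convexity with a negative moment of a distribution function is theirs. The uniformly distributed rank of the distortion was used in lossy compression by Elkayam and Feder [11]. Log-concavity in the radius is a standard fact about Gaussian ball probabilities, whose connection with random quantization is studied by Dereich and Lifshits [12].

The other ingredients are known, and we prove them in the form needed. The converse is the argument of [5, Th. 7], with the underlying duality inequality (see Csiszár [13]) checked by direct integration. Lemma 1 streamlines the interlacing argument of [6, Lem. 1 and Th. 4].

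## III. Main Results

### A. Preliminary: decorrelation

Let $\mathsf A$ be the $n\times n$ matrix with ones on the diagonal, $-a$ just below it, and zeros elsewhere. Then (2) reads $\mathsf A\boldsymbol U=\boldsymbol Z$, so $\boldsymbol U$ has covariance $\sigma^2(\mathsf A^\top\mathsf A)^{-1}$. Denote its eigenvalues by $\sigma_1^2\ge\dots\ge\sigma_n^2$.

Orthogonal maps preserve distortion. We may thus replace $\boldsymbol U$ by the vector $\boldsymbol X$ with $X_i=\sigma_iG_i$, where the $G_i$ are i.i.d. $\mathcal N(0,1)$. Put

$$
s_i\triangleq\max(\theta,\sigma_i^2),\qquad h_i\triangleq1-\frac{\theta}{s_i}\in[0,1), \tag{9}
$$

$$
\jmath(\boldsymbol x)\triangleq\frac12\sum_{i=1}^n\left(\log\frac{s_i}{\theta}+\frac{x_i^2}{s_i}\right)-\frac{nd}{2\theta}. \tag{10}
$$

With the blocklength-$n$ water level in place of $\theta$, (10) would be the $\mathsf d$-tilted information computed in [6, Th. 2]. We use (10) purely as a definition, so a single water level serves for all $n$.

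### B. Gaussian approximation

**Theorem 1.** *For the source (2) with $a\in[0,1)$, fix $d\in(0,d_{\max})$ and $\epsilon\in(0,1)$. Then*

$$
R(n,d,\epsilon)=\mathbb R_U(d)+\sqrt{\frac{\mathbb V_U(d)}{n}}\,Q^{-1}(\epsilon)+O\!\left(\frac{\log n}{n}\right). \tag{11}
$$

*In particular, the operational dispersion $V_U(d)$ equals the integral (8).*

The two directions of (11) are Theorems 2 and 3. The last assertion follows on substituting (11) into (4).

### C. Technical tools

*1) Eigenvalues and quantiles:* The first two lemmas identify the leading terms of (11) with a quantile of $\jmath(\boldsymbol X)$.

**Lemma 1** (Eigenvalue sums). *Every $\sigma_i^2$ lies in $[S(\pi),S(0)]$. For every nondecreasing real function $F$ on this interval,*

$$
\left|\sum_{i=1}^nF(\sigma_i^2)-\frac n{2\pi}\int_{-\pi}^{\pi}F(S(w))\,dw\right|\le F(S(0))-F(S(\pi)). \tag{12}
$$

*Proof.* Appendix B-A. ∎

The variable $\jmath(\boldsymbol X)$ has a continuous distribution. For $p\in(0,1)$, let $L_n(p)$ satisfy $\mathbb P[\jmath(\boldsymbol X)>L_n(p)]=p$.

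**Lemma 2** (Quantiles). *In the setting of Theorem 1, if $p_n=\epsilon+O(1/\sqrt n)$, then*

$$
L_n(p_n)=n\mathbb R_U(d)+\sqrt{n\mathbb V_U(d)}\,Q^{-1}(\epsilon)+O(1). \tag{13}
$$

*Proof.* Appendix B-B. ∎

*2) From average distortion to ball probability:* The next lemma is the key step.

**Lemma 3.** *Let $P$ be a Gaussian distribution on $\mathbb R^n$, possibly degenerate, and let $\boldsymbol x\in\mathbb R^n$ and $d>0$. Let $T$ be any distribution of a vector $\boldsymbol Y$ with $\mathbb E_T\|\boldsymbol x-\boldsymbol Y\|^2\le nd$. Then, for every $\eta\in(0,1)$,*

$$
(1-\eta)\log\frac1{P(\mathcal B(\boldsymbol x,d))}\le D(T\|P)+\log\frac1\eta. \tag{14}
$$

*Proof.* We may assume $D(T\|P)<\infty$. Put $\rho=\|\boldsymbol x-\boldsymbol Y\|$ and $H(r)=P[\rho\le r]$. Write $P$ as the law of $\boldsymbol m+\mathsf K\boldsymbol G$, where $\boldsymbol G$ is standard Gaussian with density $\varphi$. Then

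$$
H(r)=\int_{\mathbb R^n}\mathbf 1\{\|\boldsymbol x-\boldsymbol m-\mathsf K\boldsymbol z\|\le r\}\,\varphi(\boldsymbol z)\,d\boldsymbol z.
$$

The indicator is that of a convex set of pairs $(r,\boldsymbol z)$, so the integrand is log-concave. By Prékopa's theorem (Theorem 4), $\psi\triangleq-\log H$ is convex. It is also nonincreasing, with values in $[0,\infty]$.

Since $H$ is the distribution function of $\rho$ under $P$, we have $P[H(\rho)\le u]\le u$ for $u\in[0,1]$. As $u^{\eta-1}$ is decreasing, it follows that

$$
\mathbb E_P\,e^{(1-\eta)\psi(\rho)}=\mathbb E_P\left[H(\rho)^{\eta-1}\right]\le\int_0^1u^{\eta-1}\,du=\frac1\eta. \tag{15}
$$

In particular, $\psi(\rho)$ is finite almost surely under $P$, and hence under $T$. Now

$$
(1-\eta)\,\psi(\sqrt{nd})\le(1-\eta)\,\psi(\mathbb E_T\rho) \tag{16}
$$

$$
\le\mathbb E_T[(1-\eta)\psi(\rho)] \tag{17}
$$

$$
\le D(T\|P)+\log\mathbb E_P\,e^{(1-\eta)\psi(\rho)}, \tag{18}
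$$

where (16) holds because $\mathbb E_T\rho\le\sqrt{nd}$; (17) is Jensen's inequality for $\psi$; and (18) is Jensen's inequality for the logarithm, applied under $T$ to $e^{(1-\eta)\psi(\rho)}\big/\frac{dT}{dP}$. Inserting (15) gives (14). ∎

## IV. Converse

**Theorem 2** (Converse). *In the setting of Theorem 1,*

$$
R(n,d,\epsilon)\ge\mathbb R_U(d)+\sqrt{\frac{\mathbb V_U(d)}{n}}\,Q^{-1}(\epsilon)-\frac{\log n}{2n}+O\!\left(\frac1n\right). \tag{19}
$$

*Proof.* For every $\boldsymbol y\in\mathbb R^n$,

$$
\mathbb E\exp\left(\jmath(\boldsymbol X)+\frac{nd-\|\boldsymbol X-\boldsymbol y\|^2}{2\theta}\right)=\prod_{i=1}^n\mathbb E\left[\sqrt{\frac{s_i}{\theta}}\exp\left(\frac{X_i^2}{2s_i}-\frac{(X_i-y_i)^2}{2\theta}\right)\right]\le1. \tag{20}
$$

Indeed, if $\sigma_i^2>\theta$, then $s_i=\sigma_i^2$ and the $i$-th factor is the integral of the $\mathcal N(y_i,\theta)$ density. Otherwise $s_i=\theta$, and the factor equals

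$$
\mathbb E\exp\left(\frac{2y_iX_i-y_i^2}{2\theta}\right)=\exp\left(\frac{y_i^2(\sigma_i^2-\theta)}{2\theta^2}\right)\le1.
$$

By (20) and Markov's inequality, $\mathbb P[\jmath(\boldsymbol X)>L,\ \boldsymbol y\in\mathcal B(\boldsymbol X,d)]\le e^{-L}$ for every real $L$. A union bound over the codewords of an $(n,M,d,\epsilon)$ code gives

$$
\mathbb P[\jmath(\boldsymbol X)>L]\le\epsilon+Me^{-L}. \tag{21}
$$

For large $n$, take $L=L_n(\epsilon+1/\sqrt n)$. Then (21) says that $\log M\ge L-\frac12\log n$, and Lemma 2 yields (19). ∎

## V. Achievability

**Theorem 3** (Achievability). *In the setting of Theorem 1,*

$$
R(n,d,\epsilon)\le\mathbb R_U(d)+\sqrt{\frac{\mathbb V_U(d)}{n}}\,Q^{-1}(\epsilon)+O\!\left(\frac{\log n}{n}\right). \tag{22}
$$

### A. The probability of a distortion ball

We draw codewords from the reverse waterfilling distribution

$$
P_{\boldsymbol Y}\triangleq\prod_{i=1}^n\mathcal N(0,h_is_i). \tag{23}
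$$

The usual test channel maps $\boldsymbol x$ to $\prod_i\mathcal N(h_ix_i,\theta h_i)$. We keep its mean and multiply its covariance by a scalar, chosen so that the average distortion from this particular $\boldsymbol x$ is exactly $d$. The equation for the scalar is linear, and its solution is

$$
\tau(\boldsymbol x)\triangleq\frac{nd-\sum_i(1-h_i)^2x_i^2}{\theta\sum_ih_i}. \tag{24}
$$

**Lemma 4.** *Suppose that $n\ge2$ and $\sum_ih_i>0$. For every $\boldsymbol x$ with $\tau(\boldsymbol x)\ge\frac12$,*

$$
\left(1-\frac1n\right)\log\frac1{P_{\boldsymbol Y}(\mathcal B(\boldsymbol x,d))}\le\jmath(\boldsymbol x)+n(\tau(\boldsymbol x)-1)^2+\log n. \tag{25}
$$

*Proof.* Write $\tau=\tau(\boldsymbol x)$ and let $T=\prod_i\mathcal N(h_ix_i,\tau\theta h_i)$. The coordinate distortions

$$
e_i\triangleq\mathbb E_T(x_i-Y_i)^2=(1-h_i)^2x_i^2+\tau\theta h_i
$$

sum to $nd$ by (24).

Let $D_i$ be the relative entropy between the $i$-th factors of $T$ and $P_{\boldsymbol Y}$. If $h_i>0$, the formula for the relative entropy of two Gaussians and the identity $\theta/s_i=1-h_i$ give

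$$
2D_i=\frac{h_ix_i^2}{s_i}+\tau(1-h_i)-1+\log\frac{s_i}{\tau\theta},\qquad\frac{e_i}{\theta}=\frac{(1-h_i)x_i^2}{s_i}+\tau h_i.
$$

Adding the two,

$$
2D_i+\frac{e_i}{\theta}=\log\frac{s_i}{\theta}+\frac{x_i^2}{s_i}+(\tau-1-\log\tau). \tag{26}
$$

If $h_i=0$, then $D_i=0$, $s_i=\theta$ and $e_i=x_i^2$, so (26) holds without the term in parentheses.

Since $\log\tau\ge1-1/\tau$, that term is at most $(\tau-1)^2/\tau\le2(\tau-1)^2$. Summing over $i$ and using $\sum_ie_i=nd$, we obtain

$$
D(T\|P_{\boldsymbol Y})\le\jmath(\boldsymbol x)+n(\tau-1)^2.
$$

Lemma 3 with $\eta=1/n$ now gives (25). ∎

### B. Achievability proof

*Proof of Theorem 3.* Throughout, $n$ is sufficiently large. We first show that $\tau(\boldsymbol X)$ is close to $1$.

Lemma 1 with $F(t)=\max(0,1-\theta/t)$ gives $\sum_ih_i=n\bar h+O(1)$, where the constant $\bar h$ is positive because $\theta<S(0)$. From (9),

$$
(1-h_i)^2\sigma_i^2+\theta h_i=\min(\theta,\sigma_i^2).
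$$

By Lemma 1 and (6), these numbers sum to $nd+O(1)$. Therefore

$$
\tau(\boldsymbol X)-1=\frac{O(1)-W}{\theta\bar hn+O(1)},\qquad W\triangleq\sum_{i=1}^n(1-h_i)^2\sigma_i^2\,(G_i^2-1), \tag{27}
$$

where both $O(1)$ terms are deterministic.

The weights in $W$ lie between $\theta^2S(\pi)/S(0)^2$ and $S(0)$. Thus $\operatorname{Var}W=O(n)$, and the Berry-Esseen bound (31) gives

$$
\mathbb P\left[W^2>(\log n)\operatorname{Var}W\right]\le2Q\big(\sqrt{\log n}\big)+O\!\left(\frac1{\sqrt n}\right)=O\!\left(\frac1{\sqrt n}\right).
$$

By (27), there is a constant $K$ such that

$$
\mathbb P\left[n(\tau(\boldsymbol X)-1)^2>K\log n\right]\le\frac K{\sqrt n}. \tag{28}
$$

Set $L=L_n\big(\epsilon-(K+1)/\sqrt n\big)$. Outside an event of probability at most $\epsilon-1/\sqrt n$, we have both $\jmath(\boldsymbol X)\le L$ and $n(\tau(\boldsymbol X)-1)^2\le K\log n$. The latter forces $\tau(\boldsymbol X)\ge\frac12$. Outside that event, Lemma 4 therefore gives

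$$
\log\frac1{P_{\boldsymbol Y}(\mathcal B(\boldsymbol X,d))}\le L'\triangleq\frac n{n-1}\big(L+(K+1)\log n\big). \tag{29}
$$

Draw $M=\lceil ne^{L'}\rceil$ codewords from $P_{\boldsymbol Y}$, independently of each other and of $\boldsymbol X$. The probability that none lies in $\mathcal B(\boldsymbol X,d)$ is

$$
\mathbb E\left[\big(1-P_{\boldsymbol Y}(\mathcal B(\boldsymbol X,d))\big)^M\right]\le\epsilon-\frac1{\sqrt n}+e^{-n}\le\epsilon, \tag{30}
$$

by (29) and $(1-p)^M\le e^{-Mp}$. Some realization of the codebook is thus an $(n,M,d,\epsilon)$ code.

By Lemma 2, $L$ is positive and $O(n)$, so $\log M=L+O(\log n)$. Substituting (13) for $L$ proves (22). ∎

## VI. Conclusion

For the Gauss-Markov source with $|a|<1$ and $0<d<d_{\max}$, the logarithm of the optimal code size is within $O(\log n)$ of a quantile of the quadratic function (10). The converse rests on one Gaussian integral, and the achievability on convexity and one Gaussian relative entropy. After decorrelation, the recursion (2) enters only through Lemma 1.

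The argument has two limitations.

- It relies on log-concavity of the codebook distribution and convexity of the distortion balls. It does not replace the analyses of [5] and [8] for abstract alphabets.
- It does not determine the coefficient of $\log n/n$. For discrete memoryless sources at interior distortion levels, Tan [14] has shown that this coefficient is $\frac12$.

## Appendix A: Classical Theorems

**Theorem 4** (Prékopa [15]). *Let $f:\mathbb R\times\mathbb R^n\to[0,\infty)$ be log-concave, with $f(r,\cdot)$ integrable for each $r$. Then $r\mapsto\int f(r,\boldsymbol z)\,d\boldsymbol z$ is log-concave.*

**Theorem 5** (Berry-Esseen [16, Ch. XVI.5]). *Let $W=\sum_{i=1}^nW_i$ be a sum of independent zero-mean variables with finite third absolute moments, and let $v=\operatorname{Var}W>0$. Then*

$$
\sup_z\left|\mathbb P[W>z\sqrt v]-Q(z)\right|\le6v^{-3/2}\sum_{i=1}^n\mathbb E|W_i|^3.
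$$

We apply Theorem 5 only to $W=\sum_ib_i(G_i^2-1)$, with all $b_i$ in a compact subinterval of $(0,\infty)$ that does not depend on $n$. Then $v=2\sum_ib_i^2$ and the sum of third moments are both of order $n$, so

$$
\sup_z\left|\mathbb P[W>z\sqrt v]-Q(z)\right|=O(1/\sqrt n). \tag{31}
$$

**Theorem 6** (Cauchy interlacing [17, p. 59]). *Let a real symmetric $n\times n$ matrix have eigenvalues $\mu_1\le\dots\le\mu_n$. Let a principal submatrix of order $n-1$ have eigenvalues $\xi_1\le\dots\le\xi_{n-1}$. Then $\mu_i\le\xi_i\le\mu_{i+1}$ for $1\le i<n$.*

## Appendix B: Proofs in Section III

### A. Proof of Lemma 1

The eigenvalues of $\mathsf A^\top\mathsf A$, in nondecreasing order, are $\mu_i=\sigma^2/\sigma_i^2$. The triangle inequality gives

$$
(1-a)\|\boldsymbol x\|\le\|\mathsf A\boldsymbol x\|\le(1+a)\|\boldsymbol x\|,
$$

so $g(0)\le\mu_1$ and $\mu_n\le g(\pi)$.

Deleting the last row and column of $\mathsf A^\top\mathsf A$ leaves the tridiagonal matrix with diagonal entries $1+a^2$ and off-diagonal entries $-a$. For $1\le i<n$, the vector $(\sin(ik\pi/n))_{k=1}^{n-1}$ is an eigenvector of this matrix with eigenvalue $g(i\pi/n)$, and these vectors form a basis. By Theorem 6 and the two endpoint bounds,

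$$
S\left(\frac{i\pi}{n}\right)\le\sigma_i^2\le S\left(\frac{(i-1)\pi}{n}\right),\qquad1\le i\le n.
$$

Consequently, the two numbers

$$
F(\sigma_i^2)\qquad\text{and}\qquad\frac n\pi\int_{(i-1)\pi/n}^{i\pi/n}F(S(w))\,dw
$$

both lie between $F(S(i\pi/n))$ and $F(S((i-1)\pi/n))$. The lengths of these intervals sum to $F(S(0))-F(S(\pi))$. Since $S$ is even, (12) follows. ∎

### B. Proof of Lemma 2

Put $b_i=\sigma_i^2/(2s_i)=\min(\theta,\sigma_i^2)/(2\theta)$. By (10),

$$
\jmath(\boldsymbol X)-\mathbb E\,\jmath(\boldsymbol X)=\sum_{i=1}^nb_i(G_i^2-1),\qquad\frac{\min(\theta,S(\pi))}{2\theta}\le b_i\le\frac12.
$$

Applying Lemma 1 to the integrands of (6), (7) and (8), we find

$$
m\triangleq\mathbb E\,\jmath(\boldsymbol X)=\sum_{i=1}^n\frac12\log\frac{s_i}{\theta}+\frac{\sum_i\min(\theta,\sigma_i^2)-nd}{2\theta}=n\mathbb R_U(d)+O(1),
$$

$$
v\triangleq\operatorname{Var}\jmath(\boldsymbol X)=\sum_{i=1}^n\frac12\min\left[1,\left(\frac{\sigma_i^2}{\theta}\right)^2\right]=n\mathbb V_U(d)+O(1).
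$$

By (31), $Q\big((L_n(p_n)-m)/\sqrt v\big)=\epsilon+O(1/\sqrt n)$. The function $Q^{-1}$ is Lipschitz near $\epsilon$ and $v=O(n)$, so

$$
L_n(p_n)=m+\sqrt v\,Q^{-1}(\epsilon)+O(1).
$$

Substituting the estimates of $m$ and $v$ gives (13). ∎
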